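# Sharp Tail Exponents for Sample Average Approximations of Control Problems with Log-Normal Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the probability that the sample average approximation (SAA) with $N$ samples fails to produce an $\varepsilon$-optimal control for an elliptic equation with a log-normal diffusion coefficient. For all but countably many $\varepsilon$ below an explicit threshold, this probability is $\exp(-(I(\varepsilon)+o(1))(\ln N)^2/8)$. Above the threshold it is exponentially small in $N$. The exponent $I(\varepsilon)$ is the least Gaussian capacity of insulating walls that raise the optimal value by more than $\varepsilon$. Unless the optimal control vanishes, the SAA solutions obey no exponential tail bound, and the Luxemburg norm of their error has order $1/\ln N$. For a short correlation length $\ell$, the exponent grows like $\ell^{1-d}$, with a constant given by a problem of Mumford–Shah type.

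## 1 Introduction

We study the reliability of the SAA for elliptic control problems with log-normal coefficients. Let $D\subset\mathbb R^d$, $d\le3$, be a bounded domain, let $U=L^2(D)$, and let $\xi$ be a continuous, mean-zero Gaussian field on $\bar D$ with covariance $c$ and constant variance $\sigma^2$. For $u\in U$, let $y=K(\xi)u\in H_0^1(D)$ solve $-\nabla\cdot(\mathrm e^{-\xi}\nabla y)=u$. With $J(u,\xi)=\frac12\|K(\xi)u-y_d\|^2$, we consider

$$\min_{u\in U}\ \{f(u)=F(u)+\tfrac\alpha2\|u\|^2+\Psi(u)\},\qquad F(u)=\mathbb E[J(u,\xi)].\tag{1}$$

The convex function $\Psi$ is finite at zero and may model box constraints or an $L^1$ penalty. Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, the SAA problem reads

$$\min_{u\in U}\ \{f_N(u)=F_N(u)+\tfrac\alpha2\|u\|^2+\Psi(u)\},\qquad F_N(u)=\frac1N\sum_{i=1}^NJ(u,\xi^i).\tag{2}$$

We denote the solutions by $u^*$ and $u_N^*$.

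For general strongly convex integrands, Milz [11] proved

$$\alpha\|u^*-u_N^*\|\le\|\nabla F_N(u^*)-\nabla F(u^*)\|.\tag{3}$$

When the gradient at $u^*$ is sub-Gaussian, he deduced an exponential tail bound for $\|u^*-u_N^*\|$ and a bound of order $N^{-1/2}$ on its Luxemburg norm. He also showed by an example that log-normal coefficients violate this hypothesis [11, Sect. 6.1]. This raises the question whether the conclusion fails as well, and what replaces it. The answer cannot be read off from (3): the right-hand side is heavy-tailed, whereas the left-hand side is bounded by a deterministic constant.

The answer is geometric. Call a compact set $\Gamma\subset\bar D$ a *wall*. Let $U_\Gamma$ consist of the controls that vanish on $\Gamma$ and have integral zero over each region that $\Gamma$ encloses. Let $\operatorname{cap}(\Gamma)$ be the capacity of $\Gamma$ for the kernel $c$. If $c\ge0$, we set

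$$I(\varepsilon)=\inf\{\operatorname{cap}(\Gamma):\ \min_{U_\Gamma}f>f(u^*)+\varepsilon\}.$$

For general $c$, finite families of walls are used. Our main result is that

$$\operatorname{Prob}\big(f(u_N^*)-f(u^*)\ge\varepsilon\big)=\exp\Big(-\frac{I(\varepsilon)+o(1)}{8}(\ln N)^2\Big)\tag{4}$$

for all but countably many $\varepsilon$ between $0$ and $\varepsilon_0=f(0)-f(u^*)$. The sample size $N(\varepsilon,\delta)$ beyond which this probability stays below $\delta$ therefore satisfies

$$\ln N(\varepsilon,\delta)\sim\sqrt{8\ln(1/\delta)/I(\varepsilon)}\qquad(\delta\to0).$$

For $\varepsilon>\varepsilon_0$, the probability decays exponentially in $N$. If $\Psi=0$, then $f(u)-f(u^*)$ is the square of an equivalent Hilbert norm of $u-u^*$, so (4) gives the exact exponent for the error in that norm.

The mechanism is as follows. Suppose that the conductivity of one sample is far below $N^{-1/2}$ near $\Gamma$. A control outside $U_\Gamma$ then produces a state much larger than $\sqrt N$, and this sample dominates (2). The SAA solution responds by moving toward $U_\Gamma$. A small insulating spot is enough to make the right-hand side of (3) large, but it hardly constrains the control. A failure of size $\varepsilon$ needs a wall of macroscopic size.

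The difference can be large. We show that (3) cannot certify an exponent above $\sigma^{-2}$. In contrast, for isotropic fields with correlation length $\ell\to0$ and $d\ge2$, the true exponent has order $\ell^{1-d}$, and we identify the leading constant.

Monte Carlo approximations of linear-quadratic elliptic control problems are analyzed in [10, 11, 12, 16], and pathwise controls for log-normal coefficients in [2]. For heavy-tailed programs in finite dimensions, Oliveira and Thompson [14] and Liu and Tong [9] give sufficient sample sizes under moment conditions. Optimizing such bounds over the order of the moment can produce the speed $(\ln N)^2$, but only as an upper bound on the failure probability. We are not aware of an earlier lower bound or exact exponent for (2).

Large deviations of random walks with log-normal increments are caused by a few big jumps; see Su and Rhee [18]. We borrow the separation into ordinary and exceptional samples from that theory. Adler, Moldavskaya, and Samorodnitsky [1] showed that capacity measures the cost of keeping a Gaussian field high along a path. Li, Liu, Lu, and Zhou [8] study rare events for a single log-normal equation with small noise. Surface-order deviations governed by minimal cuts are known in first passage percolation [5]. The main additional tool needed here is a bound on the state that is independent of the contrast of the coefficient (Proposition 1).

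Section 2 fixes notation, and Section 3 contains the deterministic estimates. We prove (4) and its consequences in Section 4. Section 5 treats short correlation lengths, and Section 6 discusses the results.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $U$. Elements of $U$ and of $H_0^1(D)$ are extended by zero to $\mathbb R^d$. The positive constants $C$ and $b$ may change from line to line. The following assumption is in force throughout.

**Assumption 1.**

(a) $D\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\le3$, $y_d\in U$, and $\alpha>0$.

(b) $\Psi:U\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and $\Psi(0)<\infty$.

(c) $\xi$ is a mean-zero Gaussian random element of $\Xi=C(\bar D)$ whose covariance satisfies $c(x,x)=\sigma^2>0$ for all $x$.

For $\zeta\in\Xi$, the operator $K(\zeta)$ is self-adjoint on $U$, depends continuously on $\zeta$, and satisfies $0\le K(\zeta)\le\mathrm e^{\|\zeta\|_\infty}K(0)$. Fernique's theorem gives $\mathbb E[\exp(b\|\xi\|_\infty^2)]<\infty$ for some $b>0$. Thus $F$ is a continuous quadratic function. Problems (1) and (2) have unique solutions, and $u_N^*$ is measurable [11, Lem. 2]. Strong convexity gives

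$$f(u)-f(u^*)\ge\tfrac\alpha2\|u-u^*\|^2.\tag{5}$$

We have $J\ge0$ and $f_N(0)=f(0)=\frac12\|y_d\|^2+\Psi(0)$, and $\Psi$ has a continuous affine minorant. Hence there is $R$, independent of the law of $\xi$, such that $\frac\alpha2\|u\|^2+\Psi(u)\le f(0)$ implies $\|u\|\le R$, and such that for every outcome

$$\|u_N^*\|\le R,\qquad\|K(\xi^i)u_N^*\|\le R\sqrt N\quad(1\le i\le N).\tag{6}$$

Let $H$ be the Cameron–Martin space of $\xi$. For $g\in\Xi^k$, put $S(g)=\sum_j\|g_j\|_H^2$, with $S=\infty$ outside $H^k$. We use the Gaussian large deviation principle [6, Sect. 3.4]. It states that $S$ has compact sublevel sets and that, as $t\to\infty$, the quantity

$$-2t^{-2}\ln\operatorname{Prob}\big((\xi^1,\dots,\xi^k)/t\in\mathcal O\big)\tag{7}$$

has limit superior at most $\inf_{\mathcal O}S$ for open $\mathcal O$, and limit inferior at least $\inf_{\mathcal O}S$ for closed $\mathcal O$.

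From now on, $t=\frac12\ln N$. For a sequence of events $E_N$, we denote by $e_-(E_N)$ and $e_+(E_N)$ the limit inferior and limit superior of

$$-8(\ln N)^{-2}\ln\operatorname{Prob}(E_N)=-2t^{-2}\ln\operatorname{Prob}(E_N).$$

For a wall $\Gamma$, let $V_\Gamma$ be the closed subspace of all $w\in U$ that are a.e. constant on each component of $\mathbb R^d\setminus\Gamma$, and let $U_\Gamma=V_\Gamma^\perp$. Thus $u\in U_\Gamma$ if and only if $u=0$ a.e. on $\Gamma$ and $\int_Ou=0$ for each component $O$ of $\mathbb R^d\setminus\Gamma$ contained in $D$. The space $U_\Gamma$ shrinks as $\Gamma$ grows, from $U_\emptyset=U$ to $U_{\bar D}=\{0\}$. We define

$$\operatorname{cap}(\Gamma)=\inf\{\|g\|_H^2:\ g\in H,\ g\ge1\text{ on }\Gamma\},$$

with $\inf\emptyset=\infty$. For a finite family $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_k)$ of walls, put $U_{\boldsymbol\Gamma}=\bigcap_jU_{\Gamma_j}$ and $\operatorname{cap}(\boldsymbol\Gamma)=\sum_j\operatorname{cap}(\Gamma_j)$. Our exponents are the nondecreasing functions

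$$\begin{aligned}I(\varepsilon)&=\inf\{\operatorname{cap}(\boldsymbol\Gamma):\ \min_{U_{\boldsymbol\Gamma}}f>f(u^*)+\varepsilon\},\\ I_{\rm dist}(\varepsilon)&=\inf\{\operatorname{cap}(\boldsymbol\Gamma):\ \operatorname{dist}(u^*,U_{\boldsymbol\Gamma})>\varepsilon\}.\end{aligned}\tag{8}$$

We write $I(\varepsilon-)$ for the left limit. The energy of a finite nonnegative measure is $\mathcal E(\mu)=\iint c\,\mathrm d\mu\,\mathrm d\mu$. The following duality is known; cf. [1, Thm. 3.2].

**Lemma 1.** *For each nonempty wall, with suprema over nonzero measures on $\Gamma$,*

$$\operatorname{cap}(\Gamma)=\sup_\mu\frac{\mu(\Gamma)^2}{\mathcal E(\mu)}=\sup_\mu\{2\mu(\Gamma)-\mathcal E(\mu)\}.\tag{9}$$

*In particular, $\operatorname{cap}(\Gamma)\ge\sigma^{-2}$, and $\operatorname{cap}(\Gamma)\to\sigma^{-2}$ as $\operatorname{diam}\Gamma\to0$. If $c\ge0$, then capacity is subadditive and single walls suffice in (8).*

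*Proof.* The functions $p_\mu=\int c(\cdot,x)\,\mu(\mathrm dx)$, with $\mu$ a probability measure on $\Gamma$, form a compact convex subset of $H$. They satisfy $(g,p_\mu)_H=\int g\,\mathrm d\mu$ and $\|p_\mu\|_H^2=\mathcal E(\mu)$. Let $p$ be the element of least norm. If $g\ge1$ on $\Gamma$, then $\|g\|_H\|p\|_H\ge1$. If $p\ne0$, the projection theorem gives $p/\|p\|_H^2\ge1$ on $\Gamma$. This proves the first identity, and the second follows by scaling $\mu$.

The next two claims follow from $c\le\sigma^2$ and the continuity of $c$. If $c\ge0$, then $\mathcal E(\mu_1+\mu_2)\ge\mathcal E(\mu_1)+\mathcal E(\mu_2)$, so the second formula gives subadditivity. Finally, $U_{\Gamma_1\cup\dots\cup\Gamma_k}\subset U_{\boldsymbol\Gamma}$. ∎

## 3 Estimates for Diffusion with Insulating Walls

We show that $U_\Gamma$ is exactly the constraint that an insulating wall imposes. Lemma 2 says that the constraint is necessary for a moderate state. Proposition 1 says that it is sufficient, however small the conductivity on the wall may be. The proofs follow the two statements.

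**Lemma 2.** *Let $\Gamma$ be a wall and let $O\supset\Gamma$ be open. Suppose that $u_n\rightharpoonup u$ in $U$, that $\zeta_n\in\Xi$ satisfies $\zeta_n\ge s_n$ on $O\cap D$, and that $\mathrm e^{-s_n}\|K(\zeta_n)u_n\|\to0$. Then $u\in U_\Gamma$.*

**Proposition 1.** *Let $\Gamma$ be a wall and let $v\in U_\Gamma$ vanish a.e. in a neighborhood of $\Gamma$. There is $C=C(D,\Gamma,v)$ such that*

$$\|K(\zeta)v\|_{L^\infty(D)}\le C\mathrm e^s$$

*for all $s\in\mathbb R$ and all $\zeta\in\Xi$ with $\zeta\le s$ on $D\setminus\Gamma$.*

*Proof of Lemma 2.* Let $\varphi\in H_0^1(D)$ satisfy $\nabla\varphi=0$ a.e. outside $O$. Testing the equation with $\varphi$ and applying the Cauchy–Schwarz inequality with weight $\mathrm e^{-\zeta_n}$ gives

$$(u_n,\varphi)^2\le\mathrm e^{-s_n}\|\nabla\varphi\|^2\,(u_n,K(\zeta_n)u_n).\tag{10}$$

Hence $(u,\varphi)=0$. In particular, $u=0$ a.e. on $O\cap D$.

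Let $w\in V_\Gamma$. Choose a smooth $\chi$ that vanishes near $\Gamma$ and equals one outside a compact subset of $O$. Since $w$ is locally constant off $\Gamma$, the function $\chi w$ is smooth on $\mathbb R^d$ and its gradient vanishes outside $O$. It also vanishes outside the Lipschitz domain $D$, so it lies in $H_0^1(D)$. Therefore $(u,w)=(u,\chi w)=0$. ∎

*Proof of Proposition 1.* We first construct open balls $B_1,\dots,B_n\subset\mathbb R^d\setminus\Gamma$ and functions $v_j\in L^2(B_j)$ with $\int v_j=0$ and $v=\sum_jv_j$ on $D$.

The support of $v$ is a compact subset of $\mathbb R^d\setminus\Gamma$, so it meets finitely many components $O$. If $|O\setminus D|=0$, then $1_O\in V_\Gamma$ and $\int_Ov=0$. Otherwise we modify $v$ on a compact subset of $O\setminus D$ to make this integral zero. In each $O$, we cover the support by finitely many balls in $O$ with connected union and split the function into pieces supported in these balls. We then move the integral of each piece to one fixed ball along a chain of overlapping balls, by adding and subtracting multiples of the indicators of the overlaps. This yields the $v_j$. Put $G=\bigcup_jB_j$.

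We now use Stampacchia's method, with a truncation around several levels at once. Let $y=K(\zeta)v\in H^1(\mathbb R^d)$, and let $m_j$ be a median of $y$ on $B_j$. For $r\ge0$, define

$$L_r=\{\tau\in\mathbb R:\min_j|\tau-m_j|>r\},\qquad\theta_r(\tau)=\int_0^\tau1_{L_r},\qquad\lambda(r)=|\{x\in G:y(x)\in L_r\}|.$$

Then $z_r=\theta_r(y)$ belongs to $H_0^1(D)$, and $\nabla z_r=1_{L_r}(y)\nabla y$. As $\theta_r$ is nondecreasing, $\theta_r(m_j)$ is a median of $z_r$ on $B_j$. Since $d\le3$, the Sobolev–Poincaré and Hölder inequalities give

$$\|z_r-\theta_r(m_j)\|_{L^2(B_j)}\le C\|\nabla z_r\|_{L^{6/5}(B_j)}\le C\lambda(r)^{1/3}\|\nabla z_r\|_{L^2(G)}.\tag{11}$$

Testing the equation with $z_r$ and using $\int v_j=0$, we obtain

$$\mathrm e^{-s}\|\nabla z_r\|_{L^2(G)}^2\le\int_D\mathrm e^{-\zeta}|\nabla z_r|^2=\sum_j\int_{B_j}v_j\,(z_r-\theta_r(m_j))\le C\lambda(r)^{1/3}\|\nabla z_r\|_{L^2(G)}.\tag{12}$$

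Hence the left-hand side of (11) is at most $C\mathrm e^s\lambda(r)^{2/3}$.

Let $r'>r$ and $\tau\in L_{r'}$. The interval of radius $r'-r$ about $\tau$ lies in $L_r$ and contains no $m_j$. Thus $|\theta_r(\tau)-\theta_r(m_j)|\ge r'-r$ for every $j$, and Chebyshev's inequality yields

$$\lambda(r')\le C\mathrm e^{2s}(r'-r)^{-2}\lambda(r)^{4/3}.$$

By Stampacchia's lemma [7, Ch. II, Lem. B.1], a nonincreasing function with this property and with $\lambda(0)\le|G|$ vanishes at $r_0=16\,C^{1/2}|G|^{1/6}\mathrm e^s$.

Now (12) shows that $\nabla z_{r_0}=0$ in all of $D$, so $z_{r_0}=0$. The complement of $L_{r_0}$ has length at most $2nr_0$. Therefore $|y|=|y-\theta_{r_0}(y)|\le2nr_0$ a.e. ∎

## 4 Tail Exponents for SAA Solutions

### 4.1 The Optimality Gap

Recall that $\varepsilon_0=f(0)-f(u^*)$. This number is positive if and only if $u^*\ne0$.

**Theorem 1.** *Let $\varepsilon>0$ and $A_N=\{f(u_N^*)-f(u^*)\ge\varepsilon\}$.*

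(a) *We have $I(\varepsilon-)\le e_-(A_N)\le e_+(A_N)\le I(\varepsilon)$.*

(b) *If $\varepsilon<\varepsilon_0$, then $\sigma^{-2}\le I(\varepsilon)<\infty$. Hence (4) holds at every continuity point of $I$ in $(0,\varepsilon_0)$.*

(c) *If $\varepsilon>\varepsilon_0$, there is $b>0$ with $\operatorname{Prob}(A_N)\le2\mathrm e^{-bN}$ for all $N$.*

The proof needs two lemmas. The first handles the ordinary samples. For $T\ge0$, let

$$F_N^T(u)=\frac1N\sum_{i\le N:\ \|\xi^i\|_\infty\le T}J(u,\xi^i),\qquad\Delta_N^T=\sup_{\|u\|\le R}|F_N^T(u)-F(u)|.$$

**Lemma 3.** *There are $C_0,b>0$ such that, for all $N$, $T\ge0$, and $\eta\ge C_0\mathrm e^{-T}$,*

$$\operatorname{Prob}(\Delta_N^T\ge\eta)\le2\exp(-b\eta^2\mathrm e^{-4T}N).$$

*Proof.* Since $d\le3$, the operator $K(0)$ is Hilbert–Schmidt. By the min–max principle, $\|K(\zeta)\|_{\rm HS}\le\mathrm e^{\|\zeta\|_\infty}\|K(0)\|_{\rm HS}$. Thus $X(\zeta)=(K(\zeta)^2,K(\zeta)y_d,1)$ takes values in the separable Hilbert space $\mathrm{HS}(U)\times U\times\mathbb R$. It is weakly measurable, hence measurable, and its norm is at most $C\mathrm e^{2\|\zeta\|_\infty}$.

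The number $J(u,\zeta)$ is the inner product of $X(\zeta)$ with $(\frac12u\otimes u,-u,\frac12\|y_d\|^2)$. With $X_T=X1_{\{\|\cdot\|_\infty\le T\}}$ and $Z_i=X_T(\xi^i)-\mathbb E[X_T(\xi)]$, it follows that

$$\Delta_N^T\le\frac CN\Big\|\sum_{i=1}^NZ_i\Big\|+C\mathrm e^{-T}\,\mathbb E\big[\mathrm e^{3\|\xi\|_\infty}\big].$$

The $Z_i$ are independent, have mean zero, and are bounded by $\tau=C\mathrm e^{2T}$. For such vectors, $\operatorname{Prob}(\|\sum_iZ_i\|\ge Nr)\le2\exp(-Nr^2/(2\tau^2))$ [15, Thm. 3.5]. This gives the claim. ∎

The second lemma shows that finitely many samples can force a failure, whatever the other samples are.

**Lemma 4.** *Let $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_k)$ satisfy $\operatorname{cap}(\boldsymbol\Gamma)<M$. There are $\delta>0$ and open sets $O_j\supset\Gamma_j$ such that the events*

$$E_N=\{\xi^j\ge(1+\delta)t\text{ on }O_j\cap D\text{ for }j=1,\dots,k\}$$

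*satisfy $e_+(E_N)\le M$. Moreover, if $\Lambda:U\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous with $\Lambda>\varepsilon$ on $U_{\boldsymbol\Gamma}$, then $\Lambda(u_N^*)>\varepsilon$ on $E_N$ for all large $N$.*

*Proof.* For small $\delta>0$, there is $g\in H^k$ with $S(g)<M$ and $g_j\ge1+3\delta$ on $\Gamma_j$. Choose $O_j$ with $g_j\ge1+2\delta$ on $O_j\cap D$. Then $E_N$ occurs whenever $\|\xi^j/t-g_j\|_\infty<\delta$ for all $j\le k$. The large deviation principle (7) gives $e_+(E_N)\le M$.

Suppose that the last claim fails. Along a sequence $N\to\infty$, we can then pick outcomes in $E_N$ with $\Lambda(u_N^*)\le\varepsilon$. By (6), we may assume that $u_N^*\rightharpoonup u$, and so $\Lambda(u)\le\varepsilon$. Also by (6),

$$\mathrm e^{-(1+\delta)t}\|K(\xi^j)u_N^*\|\le RN^{-\delta/2}\to0.$$

Lemma 2 gives $u\in U_{\Gamma_j}$ for each $j$, a contradiction. ∎

*Proof of Theorem 1.* (a) Lemma 4 with $\Lambda=f-f(u^*)$ gives $e_+(A_N)\le I(\varepsilon)$. For the other bound, fix $0<\varepsilon'<\varepsilon$ and $0<M<I(\varepsilon')$. We must show that $e_-(A_N)\ge M$. Put $\eta=(\varepsilon-\varepsilon')/3$ and $T=t/4$. Choose $\delta\in(0,1/3)$ with $M/(1-3\delta)^2<I(\varepsilon')$.

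*Step 1: few samples are exceptional.* Call $\xi^i$ exceptional if $\|\xi^i\|_\infty>T$. By Fernique's theorem, more than $k$ of the $N$ samples are exceptional with probability at most $(CN\mathrm e^{-bt^2})^{k+1}$. Since $N=\mathrm e^{2t}$, we can fix $k\ge1$ so that this is at most $\mathrm e^{-Mt^2/2}$ for large $N$.

*Step 2: finitely many comparison controls.* Let $g\in\Xi^k$ satisfy $S(g)\le M$. The walls $\Gamma_j=\{g_j\ge1-3\delta\}$ have total capacity at most $M/(1-3\delta)^2<I(\varepsilon')$. Hence the minimizer $v_g$ of $f$ over $\bigcap_jU_{\Gamma_j}$ satisfies

$$f(v_g)\le f(u^*)+\varepsilon',\qquad\|v_g\|\le R.$$

Let $\Gamma_j'=\{g_j\ge1-2\delta\}$. Then $v_g\in U_{\Gamma_j'}$, and $v_g$ vanishes a.e. near $\Gamma_j'$. If $\|\zeta/t-g_j\|_\infty<\delta$, then $\zeta\le(1-\delta)t$ on $D\setminus\Gamma_j'$, so Proposition 1 gives

$$J(v_g,\zeta)\le C_gN^{1-\delta}.\tag{13}$$

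Cover the compact set $\{S\le M\}$ by finitely many open balls of radius $\delta$, in the maximum norm of $\Xi^k$, whose centers $g$ lie in this set. Let $\mathcal O$ be their union.

*Step 3: comparison.* Consider the event on which the following hold:

- $\Delta_N^T<\eta$;
- at most $k$ samples are exceptional;
- $(\xi^{i_1},\dots,\xi^{i_k})/t\in\mathcal O$ for all distinct $i_1,\dots,i_k\le N$.

By Lemma 3, Step 1, and (7) applied to the complement of $\mathcal O$, this event fails for large $N$ with probability at most

$$2\mathrm e^{-b\eta^2\sqrt N}+\mathrm e^{-Mt^2/2}+N^k\mathrm e^{-(M-o(1))t^2/2}=\mathrm e^{-(M-o(1))t^2/2}.$$

On the event, choose $k$ distinct indices that include all exceptional ones, and let $g$ be the center of a ball containing the corresponding tuple. Using $F_N^T\le F_N$, the optimality of $u_N^*$, and (13), we find that

$$f(u_N^*)\le f_N(u_N^*)+\eta\le f_N(v_g)+\eta\le f(v_g)+2\eta+kC_gN^{-\delta}.$$

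There are finitely many centers, so the right-hand side is less than $f(u^*)+\varepsilon$ for large $N$. This proves (a).

(b) Every family admissible in (8) contains a nonempty wall, so $I\ge\sigma^{-2}$ by Lemma 1. By the same lemma, $\bar D$ is covered by a finite family $\boldsymbol\Gamma$ of small walls of finite capacity. Since $U_{\boldsymbol\Gamma}=\{0\}$, this family is admissible for $\varepsilon<\varepsilon_0$.

(c) For every $T$, we have $f(u_N^*)\le f_N(u_N^*)+\Delta_N^T\le f(0)+\Delta_N^T$. Apply Lemma 3 with $\eta=\varepsilon-\varepsilon_0$ and a sufficiently large fixed $T$. ∎

### 4.2 The Distance to the Optimal Control

As in [11, Sect. 7], the Luxemburg norm of the error is

$$\nu_N=\inf\{\nu>0:\ \mathbb E[\exp(\|u^*-u_N^*\|^2/\nu^2)]\le2\}.$$

If $u^*=0$, then (5) and Theorem 1(c) show that $\operatorname{Prob}(\|u^*-u_N^*\|\ge\varepsilon)$ decays exponentially for every $\varepsilon>0$. The next theorem shows that this is the only such case.

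**Theorem 2.** *Suppose that $u^*\ne0$.*

(a) *For $0<\varepsilon<\|u^*\|$, the events $A_N=\{\|u^*-u_N^*\|\ge\varepsilon\}$ satisfy*

$$\sigma^{-2}\le I\big(\tfrac{\alpha\varepsilon^2}2-\big)\le e_-(A_N)\le e_+(A_N)\le I_{\rm dist}(\varepsilon)<\infty.$$

*Moreover, $I_{\rm dist}(\varepsilon)\to\sigma^{-2}$ as $\varepsilon\to0$.*

(b) *There is $C$ with $C^{-1}\le\nu_N\ln N\le C$ for all large $N$.*

(c) *For every $\varepsilon>0$, we have $e_+\big(\|\nabla F_N(u^*)-\nabla F(u^*)\|\ge\varepsilon\big)\le\sigma^{-2}$.*

*Proof.* (a) The lower bounds follow from (5) and Theorem 1. The upper bound is Lemma 4 with $\Lambda=\|\cdot-u^*\|$, and the covering family used for Theorem 1(b) shows that it is finite.

Since $u^*\ne0$, there are $\varphi\in C_c^\infty(D)$ with $(u^*,\varphi)\ne0$ whose support $\Gamma$ has arbitrarily small diameter. As $\varphi\in V_\Gamma$, we have $\operatorname{dist}(u^*,U_\Gamma)>0$. Lemma 1 now gives the limit.

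(b) Markov's inequality gives $\operatorname{Prob}(A_N)\le2\exp(-\varepsilon^2/\nu_N^2)$. Together with (a), this proves the lower bound.

For the upper bound, take $T=t/4$ and $\eta=\alpha/(4(\ln N)^2)$. If no sample is exceptional and $\Delta_N^T<\eta$, then $f(u_N^*)-f(u^*)\le2\eta$, and so $\|u^*-u_N^*\|\le1/\ln N$. By Fernique's theorem and Lemma 3, these conditions fail with probability at most $\mathrm e^{-b(\ln N)^2}$ for large $N$. Since $\|u^*-u_N^*\|\le2R$ always,

$$\mathbb E\big[\exp(\gamma(\ln N)^2\|u^*-u_N^*\|^2)\big]\le\mathrm e^\gamma+\mathrm e^{(4R^2\gamma-b)(\ln N)^2}.$$

For a small fixed $\gamma>0$ and large $N$, this is at most $2$.

(c) Take $\varphi$ and $\Gamma$ as in (a), and let $E_N$ be the events of Lemma 4 for this wall and some $M>\operatorname{cap}(\Gamma)$. On $E_N$, inequality (10) applied to $u^*$ gives $\|K(\xi^1)u^*\|^2\ge bN^{1+\delta}$. Therefore

$$(\nabla F_N(u^*),u^*)=\frac1N\sum_{i=1}^N(K(\xi^i)u^*-y_d,K(\xi^i)u^*)\ge\frac b2N^\delta-\frac12\|y_d\|^2\to\infty.$$

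So the event in (c) contains $E_N$ for large $N$. Finally, $M$ can be taken arbitrarily close to $\sigma^{-2}$. ∎

**Example.** In [11, Sect. 6.1], $\xi$ is a spatially constant standard Gaussian variable, and $u^*\ne0$. Then $c\equiv1$ and every nonempty wall has capacity one. For every $0<\varepsilon<\|u^*\|$, Theorem 2 gives

$$\operatorname{Prob}(\|u^*-u_N^*\|\ge\varepsilon)=\exp\big(-(\tfrac18+o(1))(\ln N)^2\big).$$

## 5 Application to Short Correlation Lengths

We now evaluate the exponent for rapidly varying fields.

**Assumption 2.**

(a) $d\in\{2,3\}$, the domain $D$ is convex, and $\Psi$ is real-valued.

(b) $\xi=\xi_\ell=Z(\cdot/\ell)$, where $Z$ is a continuous, mean-zero Gaussian field on $\mathbb R^d$ with covariance $\rho(|x-x'|)$. The function $\rho$ is nonnegative and nonincreasing, and $\int_{\mathbb R^d}\rho(|x|)\,\mathrm dx<\infty$.

Part (b) covers all Matérn covariances. We write $f_\ell$, $I_\ell$, and $\operatorname{cap}_\ell$ to show the dependence on $\ell$, and set

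$$\beta=\int_{\mathbb R^{d-1}}\rho(|z|)\,\mathrm dz.$$

The field $Z$ is stationary and ergodic, and $\mathrm e^{\pm Z(0)}$ are integrable. The homogenization theorem of Ruf and Ruf [17, Thms. 3.1 and 3.8] therefore applies. It gives a constant positive definite matrix $\bar a$ such that, for each $u\in C_c^\infty(D)$, almost surely $K(\xi_\ell)u\to\bar Ku$ in $L^1(D)$ as $\ell\to0$. Here $\bar K$ is the Dirichlet solution operator of $-\nabla\cdot\bar a\nabla$. Put

$$\bar f(u)=\tfrac12\|\bar Ku-y_d\|^2+\tfrac\alpha2\|u\|^2+\Psi(u),\qquad\bar\varepsilon_0=\bar f(0)-\min\bar f.$$

Call a wall *polyhedral* if it is a finite union of closed $(d-1)$-simplices. With $\mathcal H^{d-1}$ the Hausdorff measure, define

$$\mathcal A(\varepsilon)=\inf\{\mathcal H^{d-1}(\Gamma):\ \Gamma\text{ polyhedral},\ \min_{U_\Gamma}\bar f>\min\bar f+\varepsilon\}.$$

**Theorem 3.** *If Assumption 2 holds and $0<\varepsilon<\bar\varepsilon_0$, then*

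$$0<\mathcal A(\varepsilon-)\le\liminf_{\ell\to0}\beta\ell^{d-1}I_\ell(\varepsilon)\le\limsup_{\ell\to0}\beta\ell^{d-1}I_\ell(\varepsilon)\le\mathcal A(\varepsilon)<\infty.$$

We work with the dual function $Q(w)=\min_u\{\bar f(u)+(w,u)\}-\min\bar f$. It is concave and continuous, hence weakly upper semicontinuous, and $Q(0)=0$. Since $\bar f$ is continuous, it is bounded near zero, and so $Q(w)\to-\infty$ as $\|w\|\to\infty$. Lagrange duality gives

$$\min_{U_\Gamma}\bar f-\min\bar f=\max_{V_\Gamma}Q.\tag{14}$$

If $\Psi=0$, then $Q(w)=\bar\varepsilon_0-\frac12\|(\bar K^2+\alpha)^{-1/2}(w-\bar Ky_d)\|^2$. In this case $\mathcal A(\varepsilon)$ is the least jump area of a piecewise constant function that approximates $\bar Ky_d$ to a prescribed accuracy. This is a constrained version of the piecewise constant Mumford–Shah problem [13].

Two lemmas precede the proof of Theorem 3. Both use Assumption 2.

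**Lemma 5.** *As $\ell\to0$, $f_\ell-\bar f\to0$ uniformly on bounded subsets of $U$.*

*Proof.* Let $K_\ell=K(\xi_\ell)$ and $m_\ell=\|\mathrm e^{\xi_\ell}\|_{L^3(D)}$. The moment $\mathbb E[m_\ell^3]$ is finite and independent of $\ell$. For $y=K_\ell u$, the Hölder and Sobolev inequalities give

$$\|\nabla y\|_{L^{3/2}}^2\le m_\ell\,(u,y)\le Cm_\ell\|u\|\,\|\nabla y\|_{L^{3/2}}.$$

So $K_\ell$ maps $U$ into $W_0^{1,3/2}(D)$ with norm at most $Cm_\ell$. This space embeds compactly in $U$.

Let $P_n$ project onto the first $n$ elements of an orthonormal basis of $U$ contained in $C_c^\infty(D)$. By compactness and self-adjointness, $\|K_\ell-P_nK_\ell P_n\|\le\delta_nm_\ell$ with deterministic $\delta_n\to0$. Likewise $\|\bar K-P_n\bar KP_n\|\to0$. For fixed $n$, we have $P_n(K_\ell-\bar K)P_n\to0$ almost surely, and hence in mean square by uniform integrability. Thus $\mathbb E[\|K_\ell-\bar K\|^2]\to0$, which implies the claim. ∎

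**Lemma 6.** *Let $\ell_n\to0$, let $\Gamma_n$ be walls with $\beta\ell_n^{d-1}\operatorname{cap}_{\ell_n}(\Gamma_n)\le M$, and let $w_n\in V_{\Gamma_n}$ converge weakly to $w$. For each $\eta>0$, there are a polyhedral wall $\Gamma$ and $w'\in V_\Gamma$ with $\mathcal H^{d-1}(\Gamma)\le M+\eta$ and $\|w-w'\|\le\eta$.*

*Proof.* We use standard facts on functions of bounded variation [3].

*Step 1: compactness.* Let $G_n$ be the union of the $k_n$ closed cubes of the grid $\ell_n\mathbb Z^d$ that meet $\Gamma_n$. Place a unit mass at one point of $\Gamma_n$ in each cube. Since $\rho$ is monotone and integrable, this measure has energy at most $Ck_n$. By (9), $k_n\le C\ell_n^{1-d}$. Hence $|G_n|\to0$ and $\mathcal H^{d-1}(\partial G_n)\le C$.

Let $\psi:\mathbb R\to\mathbb R$ be a step function with finitely many steps and $\psi(0)=0$. The function $\psi(w_n)1_{\mathbb R^d\setminus G_n}$ is a.e. constant on each cube and jumps only across $\partial G_n$, so it is bounded in $BV(\mathbb R^d)$. Therefore $(\psi(w_n))$ is relatively compact in $L^1$, with limit points in $BV(\mathbb R^d)$.

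As $(w_n)$ is bounded in $L^2(D)$, we can make $\sup_n\|\psi(w_n)-w_n\|_{L^1}$ arbitrarily small by the choice of $\psi$. Thus $(w_n)$ is relatively compact in $L^1$, and we may assume that $w_n\to w$ a.e. Now fix $\psi$ such that $\|\psi(w)-w\|\le\eta/2$ and $w$ takes the discontinuity points of $\psi$ only on a null set. Then $z_n=\psi(w_n)$ converges in $L^1$ to $z=\psi(w)\in BV(\mathbb R^d)$.

*Step 2: the jump set $\Sigma_z$ satisfies $\mathcal H^{d-1}(\Sigma_z)\le M$.* Since $z$ takes finitely many values, $\Sigma_z$ is rectifiable and has finite measure. At almost every point of $\Sigma_z$, this set has density one and the blow-up of $z$ is a jump across a hyperplane.

Fix $\delta,\delta'>0$. The Vitali–Besicovitch theorem gives finitely many disjoint closed balls $B_i$ of radii $r_i$, hyperplanes $\Pi_i$ through their centers, and functions $z^i$ that take two distinct values of $\psi$ on the two sides of $\Pi_i$, such that

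$$\sum_i\mathcal H^{d-1}(B_i\cap\Pi_i)\ge(1-\delta)\mathcal H^{d-1}(\Sigma_z),\qquad\|z-z^i\|_{L^1(B_i)}<\delta'r_i^d.$$

The second inequality also holds for $z_n$ when $n$ is large.

On a chord of $B_i$ that is orthogonal to $\Pi_i$ and misses $\Gamma_n$, the function $z_n$ is constant. On half of this chord, $|z_n-z^i|$ is then at least a positive constant depending only on $\psi$. These chords thus fill a volume of at most $C_\psi\delta'r_i^d$. If $\delta'$ is small in terms of $\delta$ and $\psi$, the orthogonal projection of $\Gamma_n\cap B_i$ onto $\Pi_i$ consequently has area at least $(1-\delta)\mathcal H^{d-1}(B_i\cap\Pi_i)$.

Lift the area measure of this projection to $\Gamma_n\cap B_i$ by selecting the first point of $\Gamma_n$ on each chord. Summing over $i$ gives a measure $\mu_n$ on $\Gamma_n$ of mass at least $(1-\delta)^2\mathcal H^{d-1}(\Sigma_z)$. For $x\in B_i$,

$$\int\rho(|x-x'|/\ell_n)\,\mu_n(\mathrm dx')\le\beta\ell_n^{d-1}+O(\ell_n^d).$$

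The first term bounds the contribution of $B_i$, because projections do not increase distances and $\rho$ is nonincreasing. The second bounds that of the other balls, because $\rho(r)=O(r^{-d})$. By (9), $M\ge(1-o(1))\mu_n(\Gamma_n)$. Letting $n\to\infty$ and then $\delta\to0$ completes this step.

*Step 3: polyhedral approximation.* Since $D$ is convex, a slight contraction toward an interior point makes the support of $z$ compact in $D$. This changes $z$ in $U$, and its jump area, arbitrarily little.

By the density theorem of Braides, Conti, and Garroni [4], a finitely valued function $z\in BV(D)$ is the $L^1$ limit of functions $\tilde z_m$ that take values in the same finite set and have polyhedral jump sets, with jump areas in $D$ converging to that of $z$. Choose a convex polytope $P\subset D$ whose interior contains the support of $z$. By Fubini's theorem, there are slightly dilated copies $P_m\subset D$ of $P$ with $\mathcal H^{d-1}(\partial P_m\cap\{\tilde z_m\ne0\})\to0$. For large $m$, the function $w'=\tilde z_m1_{P_m}$ and its polyhedral jump set have the required properties. ∎

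*Proof of Theorem 3.* All minimizers of $f_\ell$ and $\bar f$ over closed subspaces have norm at most $R$. By Lemma 5 and (14),

$$\min_{U_\Gamma}f_\ell-\min f_\ell\to\max_{V_\Gamma}Q\quad\text{uniformly in }\Gamma.\tag{15}$$

By Lemma 1, single walls suffice in the definition of $I_\ell$.

Suppose that the limit inferior is less than $M$. By (15), there are $\ell_n\to0$, walls with $\beta\ell_n^{d-1}\operatorname{cap}_{\ell_n}(\Gamma_n)\le M$, and $w_n\in V_{\Gamma_n}$ with $Q(w_n)\ge\varepsilon-o(1)$. The $w_n$ are bounded, and a weak limit point $w$ satisfies $Q(w)\ge\varepsilon$. Lemma 6 and the continuity of $Q$ give $\mathcal A(\varepsilon')\le M$ for all $\varepsilon'<\varepsilon$. This proves the second inequality.

For the limit superior, let $\Sigma\subset\bar D$ be a $(d-1)$-simplex, and let $\mu'$ be the area measure on a bounded neighborhood $\Sigma'$ of $\Sigma$ in its hyperplane. Then $\mathcal E(\mu')\le\beta\ell^{d-1}\mathcal H^{d-1}(\Sigma')$. Uniformly over probability measures $\mu$ on $\Sigma$, the mutual energy of $\mu$ and $\mu'$ is $(\beta-o(1))\ell^{d-1}$. The Cauchy–Schwarz inequality for the covariance kernel and (9) give

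$$\beta\ell^{d-1}\operatorname{cap}_\ell(\Sigma)\le(1+o(1))\,\mathcal H^{d-1}(\Sigma').$$

Shrinking $\Sigma'$ and using subadditivity, we get $\limsup_{\ell\to0}\beta\ell^{d-1}\operatorname{cap}_\ell(\Gamma)\le\mathcal H^{d-1}(\Gamma)$ for every polyhedral wall. Together with (15), this proves the fourth inequality.

Taking $\Gamma=\bar D$ in (14) shows that $\max_UQ=\bar\varepsilon_0$. Linear combinations of indicators of cubes in $D$ are dense in $U$, and each lies in $V_\Gamma$ for a polyhedral $\Gamma$. Hence $\mathcal A(\varepsilon)<\infty$.

Finally, suppose that $\mathcal A(\varepsilon')=0$ for some $\varepsilon'>0$. There are then polyhedral walls $\Gamma_n$ with areas tending to zero and $w_n\in V_{\Gamma_n}$ with $Q(w_n)>\varepsilon'$. The $w_n$ are bounded, and the isoperimetric inequality gives $|\{w_n\ne0\}|\to0$. So $w_n\rightharpoonup0$, which contradicts $Q(0)=0$. ∎

## 6 Discussion

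For log-normal diffusion and $u^*\ne0$, the exponential tail bound of [11] fails along with its hypothesis. The failure probability decays at speed $(\ln N)^2$, with an exponent set by the cheapest insulating walls. By Theorems 2 and 3, the estimate (3) understates the exponent for the distance by a factor of order at least $\ell^{1-d}$ when the correlation length is short.

The slow decay can be avoided by discarding extreme samples. Fix $T\ge0$ with $C_0\mathrm e^{-T}\le\varepsilon/2$, and let $\hat u_N$ solve (2) with $F_N^T$ in place of $F_N$. Then $\|\hat u_N\|\le R$ and $f(\hat u_N)-f(u^*)\le2\Delta_N^T$. By Lemma 3, $\hat u_N$ is $\varepsilon$-optimal except with probability exponentially small in $N$.

Our results are asymptotic on the logarithmic scale, and in Theorem 3 the limit $N\to\infty$ is taken before $\ell\to0$. The exponent is exact for the optimality gap at continuity points of $I$. For the $L^2$ distance at a fixed $\varepsilon$, Theorem 2 gives the exact speed but in general only brackets the exponent. Closing this gap appears to require a description of partially insulating walls, whose conductivity is close to $N^{-1/2}$.

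## References

[1] R. J. Adler, E. Moldavskaya, and G. Samorodnitsky, *On the existence of paths between points in high level excursion sets of Gaussian random fields*, Ann. Probab., 42 (2014), pp. 1020–1053.

[2] A. A. Ali, E. Ullmann, and M. Hinze, *Multilevel Monte Carlo analysis for optimal control of elliptic PDEs with random coefficients*, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp. 466–492.

[3] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[4] A. Braides, S. Conti, and A. Garroni, *Density of polyhedral partitions*, Calc. Var. Partial Differential Equations, 56 (2017), doi:10.1007/s00526-017-1108-x.

[5] R. Cerf and M. Théret, *Lower large deviations for the maximal flow through a domain of $\mathbb R^d$ in first passage percolation*, Probab. Theory Related Fields, 150 (2011), pp. 635–661.

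[6] J.-D. Deuschel and D. W. Stroock, *Large Deviations*, Academic Press, 1989.

[7] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[8] X. Li, J. Liu, J. Lu, and X. Zhou, *Moderate deviation for random elliptic PDEs with small noise*, arXiv:1703.05285.

[9] H. Liu and J. Tong, *Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming*, arXiv:2401.00664.

[10] M. Martin, S. Krumscheid, and F. Nobile, *Complexity analysis of stochastic gradient methods for PDE-constrained optimal control problems with uncertain parameters*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 1599–1633.

[11] J. Milz, *Sample average approximations of strongly convex stochastic programs in Hilbert spaces*, Optim. Lett., 17 (2023), pp. 471–492, arXiv:2104.05114.

[12] J. Milz, *Reliable error estimates for optimal control of linear elliptic PDEs with random inputs*, arXiv:2206.09160.

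[13] D. Mumford and J. Shah, *Optimal approximations by piecewise smooth functions and associated variational problems*, Comm. Pure Appl. Math., 42 (1989), pp. 577–685.

[14] R. I. Oliveira and P. Thompson, *Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints*, Math. Program., 199 (2023), pp. 1–48.

[15] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994), pp. 1679–1706.

[16] W. Römisch and T. M. Surowiec, *Asymptotic properties of Monte Carlo methods in elliptic PDE-constrained optimization under uncertainty*, arXiv:2106.06347.

[17] M. Ruf and T. Ruf, *Stochastic homogenization of degenerate integral functionals and their Euler–Lagrange equations*, arXiv:2109.13013.

[18] Z. Su and C.-H. Rhee, *Sample-path large deviations for Lévy processes and random walks with lognormal increments*, arXiv:2410.20799.
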